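# Sharp Lower Bound Theory and a Convergent Smoothing Method for Constrained $L_q$-Type Covariance Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** A covariance matrix with a low-rank part and a sparse part can be estimated by $L_q$-regularized least squares over two positive semi-definite cones. For this problem, Wang, Kong, Wang and Yang proved a first-order condition, a lower bound for the nonzero entries of a positive definite sparse part, and subsequential convergence of a smoothing method. We strengthen all three results. A Lagrange multiplier always exists, and the lower bound holds without positive definiteness. For global minimizers with positive semi-definite input $\widetilde\Sigma$, we show that the worst-case order of the smallest nonzero off-diagonal entry is exactly $\|\widetilde\Sigma\|_2^{-q/((4-q)(1-q))}$. When the low-rank part vanishes, it is exactly $p^{-1/(1-q)}$ in dimension $p$. We then give a smoothing method whose whole sequence converges to a KKT point and identifies its rank and support. The method reaches an $\varepsilon$-KKT point in $O(\varepsilon^{-2})$ iterations, compared with $O(\varepsilon^{q-4})$ for existing constrained smoothing frameworks.

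**Keywords:** high-dimensional covariance matrix; non-Lipschitz optimization; lower bound theory; smoothing method; iteration complexity

**MSC:** 90C26; 65K05; 62H12

## 1. Introduction

In an approximate factor model, the covariance matrix of $p$ variables is the sum of a low-rank matrix $L$ and a sparse matrix $S$ [2]. Given a symmetric pilot estimate $\widetilde\Sigma$, Reference [1] estimates the two parts by solving

$$\min_{L,S\succeq0}\ F(L,S):=\frac12\|L+S-\widetilde\Sigma\|_F^2+\lambda_L\|L\|_q^q+\sum_{u\ne v}\lambda_{uv}|S_{uv}|^q. \tag{1}$$

Here $0<q<1$, $\|L\|_q^q=\sum_i\sigma_i(L)^q$, $\lambda_L>0$ and $\lambda_{uv}=\lambda_{vu}>0$. Theorem 1 of [1] shows that global minimizers are first-order stationary, and an explicit multiplier is obtained there under a qualification condition. Theorem 2 of [1] bounds the nonzero entries of $S$ from below, provided that $S\succ0$. Theorems 3 and 5 of [1] show that accumulation points of a smoothing alternating updating method are stationary. No complexity bound is given.

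Lower bounds for nonzero entries originate in [3] and were extended to general smooth losses in [4]. Reference [5] treats box constraints, and Reference [6] treats polyhedra with a concave smooth term. Optimality conditions under general constraints are studied in [7]. The semi-definite cone poses a particular difficulty, since deleting a small off-diagonal entry can destroy feasibility. We know of no earlier lower bound for Problem (1) on the boundary of this cone.

On the algorithmic side, Reference [6] finds an $\varepsilon$-KKT point over a polyhedron with $O(\varepsilon^{q-4})$ convex subproblems. Reference [8] recently obtained the same order on manifolds. Reference [9] has better orders for box constraints and a weaker, scaled residual. The evaluation bounds of [10] match those of smooth optimization, but they need either non-Lipschitz subproblems or a feasible set that is closed under deleting a penalized entry. Whole-sequence convergence is known for unconstrained reweighted $\ell_1$ methods [11], and recently for certain variable-smoothing and penalty methods [12,13].

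This paper makes three contributions.

- We remove the qualification condition and the assumption $S\succ0$ from the optimality theory of [1] (Theorem 1).
- We determine the exact worst-case order of the smallest nonzero entry of a global minimizer, for every $q\in(0,1)$ (Theorems 2 and 3).
- We give a smoothing method with whole-sequence convergence and $O(\varepsilon^{-2})$ iteration complexity, with no assumption on the data or the limit (Theorems 4 and 5).

Section 2 fixes notation. Section 3 contains the optimality theory, and Section 4 the algorithm. Section 5 discusses the scope of the results. Proofs are collected in Section 6.

## 2. Notations and Preliminaries

We work in the space $\mathbb S^p$ of symmetric matrices, $p\ge2$, with Frobenius norm $\|\cdot\|$, spectral norm $\|\cdot\|_2$ and Hadamard product $\circ$. The sets of diagonal and off-diagonal positions are $D$ and $D^c$. The matrix $X_\Gamma$ agrees with $X$ on $\Gamma$ and is zero elsewhere. Let $\underline\lambda$ and $\bar\lambda$ be the smallest and largest $\lambda_{uv}$, and put

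$$R=R(L,S)=L+S-\widetilde\Sigma,\qquad \Phi(S)=\sum_{u\ne v}\lambda_{uv}|S_{uv}|^q.$$

Let $G(S)_{uv}=q\lambda_{uv}\operatorname{sign}(S_{uv})|S_{uv}|^{q-1}$ if $u\ne v$ and $S_{uv}\neq0$, and $G(S)_{uv}=0$ otherwise. Write $s_{\min}(S)$ for the smallest absolute value of a nonzero off-diagonal entry, with $s_{\min}(S)=\infty$ if $S$ is diagonal.

Fix $\ell>1$ and define

$$\mathcal P(L,S)=\operatorname*{argmin}_{X\succeq0}\Big\{\langle R(L,S),X\rangle+\frac\ell2\|X-L\|^2+\lambda_L\|X\|_q^q\Big\}.$$

An element of this set is found by one eigendecomposition and scalar thresholding [14]. Taking the second derivative with respect to a nonzero eigenvalue of a minimizer shows that this eigenvalue is at least

$$\sigma_0:=\big(q(1-q)\lambda_L/\ell\big)^{1/(2-q)}. \tag{2}$$

The first lemma exploits the fact that the diagonal of $S$ is not penalized.

**Lemma 1.** *If $Z=T+V\succeq0$, where $T,V\in\mathbb S^p$ and $V_D=0$, then $|V_{uv}|\le\|T\|_2$, $\|Z\|\le\sqrt p\|T\|$ and $\|V\|\le2\sqrt p\|T\|$.*

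The second lemma is the Kurdyka–Łojasiewicz inequality on bounded sets [15, Section 4], in the concave form of [16, Section 4]. Here $\partial$ is the limiting subdifferential.

**Lemma 2 ([15,16]).** *Let $H$ be proper, lower semicontinuous and definable in the o-minimal structure $\mathbb R_{\exp}$. Let $U$ be bounded and $h\in\mathbb R$. There are $\eta>0$ and a continuous concave $\varphi:[0,\eta)\to[0,\infty)$, of class $C^1$ on $(0,\eta)$ with $\varphi(0)=0$ and $\varphi'>0$, such that*

$$\varphi'(H(z)-h)\operatorname{dist}(0,\partial H(z))\ge1\quad\text{whenever } z\in U,\ h<H(z)<h+\eta.$$

## 3. Necessary Optimality Conditions

### 3.1. Multipliers and a General Lower Bound

In [1], a feasible pair is called *first-order stationary* if $L\in\mathcal P(L,S)$ and $S\circ(R+G(S)+Y)=0$ for some $Y$ with the following property: $\langle Y,X-S\rangle\le0$ for every $X\succeq0$ whose off-diagonal support lies in that of $S$. We use a version with an explicit multiplier.

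**Definition 1.** *A feasible pair $(L,S)$ is an $\varepsilon$-KKT point of Problem (1) if there are $Z\succeq0$ with $ZS=0$ and a symmetric set $\Gamma\subseteq D^c$, on which $S$ has no zero entry, such that*

$$\operatorname{dist}(L,\mathcal P(L,S))\le\varepsilon,\qquad \|(R+G(S)-Z)_{\Gamma\cup D}\|\le\varepsilon,\qquad \|S_{D^c\setminus\Gamma}\|\le\varepsilon.$$

*For $\varepsilon=0$ it is called a KKT point.*

**Theorem 1.** *(i) Every global minimizer of Problem (1) is a KKT point, with $\|Z\|\le\sqrt p\|R\|$. Every KKT point is first-order stationary.*

*(ii) At every first-order stationary point, each nonzero off-diagonal entry satisfies*

$$|S_{uv}|\ge\Big(\frac{q\lambda_{uv}}{\|R\|_2}\Big)^{\frac1{1-q}}\ge\Big(\frac{q\lambda_{uv}}{\sqrt{2F(L,S)}}\Big)^{\frac1{1-q}}. \tag{3}$$

Thus Theorem 2 of [1] holds, with the same constant, for singular $S$ as well.

### 3.2. Sharp Bounds for Global Minimizers

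The optimal value can grow like $\|\widetilde\Sigma\|_2^q$. The last expression in (3) then has order $\|\widetilde\Sigma\|_2^{-q/(2(1-q))}$. This exponent can be improved.

**Theorem 2.** *Let $(L,S)$ be a global minimizer of Problem (1), and put $\Lambda=p\lambda_L+\sum_{u\ne v}\lambda_{uv}$.*

*(i) If $\widetilde\Sigma\succeq0$, then*

$$s_{\min}(S)\ge\Big(\frac{q\underline\lambda}{r_*}\Big)^{\frac1{1-q}},\qquad r_*=\max\Big\{(6\Lambda)^{\frac2{4-q}}\|\widetilde\Sigma\|_2^{\frac q{4-q}},\ (6\Lambda)^{\frac1{2-q}}\Big\}.$$

*(ii) If $\widetilde\Sigma\succeq L$, in particular if $L=0$ and $\widetilde\Sigma\succeq0$, then*

$$s_{\min}(S)\ge\Big(\frac{q\underline\lambda}{(2\bar\lambda)^{1/(2-q)}\,p}\Big)^{\frac1{1-q}}.$$

Both exponents are exact.

**Theorem 3.** *For each $q\in(0,1)$ there is a constant $C$ for which the following statements hold.*

*(i) Let $p=\lceil1/(1-q)\rceil+3$. There are fixed tuning parameters and inputs $\widetilde\Sigma\succeq0$ of arbitrarily large norm for which every global minimizer satisfies*

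$$s_{\min}(S)\le C\|\widetilde\Sigma\|_2^{-\frac q{(4-q)(1-q)}}.$$

*(ii) Let all $\lambda_{uv}=1/4$. For every large odd $p$ there are $\widetilde\Sigma\succ0$ and $\lambda_L$ for which every global minimizer satisfies*

$$L=0,\qquad F(L,S)\le Cp^2,\qquad s_{\min}(S)\le Cp^{-1/(1-q)}.$$

Part (ii) also shows that (3) is sharp up to a factor depending only on $q$.

Reference [1] suggests developing a second-order lower bound theory for Problem (1). At a minimizer with $S\succ0$, the argument of [3] gives $|S_{uv}|\ge(q(1-q)\lambda_{uv})^{1/(2-q)}$ for nonzero off-diagonal entries, independently of the data and the dimension. By Theorem 3, no such bound holds on the boundary of the cone, even for global minimizers.

## 4. Numerical Optimization

### 4.1. A Smooth Approximation

We use the Huber-type smoothing (see [17])

$$\phi_\mu(s)=\min_{t\ge\mu}\Big\{\frac q2t^{q-2}s^2+\Big(1-\frac q2\Big)t^q\Big\}. \tag{4}$$

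The minimum is attained at $t=\max\{|s|,\mu\}$. Hence $\phi_\mu(s)=|s|^q$ for $|s|\ge\mu$, and $\phi_\mu$ is quadratic on $[-\mu,\mu]$. Moreover, $\phi_\mu$ is nondecreasing in $\mu$, and $0\le\phi_\mu(s)-|s|^q\le\mu^q$. Let $F_\mu$ be $F$ with each $|S_{uv}|^q$ replaced by $\phi_\mu(S_{uv})$. Given $\nu_0>0$, set

$$\nu_k=\nu_0\,2^{-k}(k+1)^{-2},\qquad \mu_k=\nu_k^{1/(2-q)}.$$

### 4.2. Reweighted Smoothing Alternating Updating Method

**Algorithm 1.** Choose a feasible $x^0=(L^0,S^0)$ and set $k=0$. For $m=0,1,2,\dots$, perform the following steps.

**Step 1.** Put $W^m_D=0$ and $W^m_{uv}=q\lambda_{uv}\max\{|S^m_{uv}|,\mu_k\}^{q-2}$ for $u\ne v$. Let

$$Q_m(S)=\tfrac12\|R(L^m,S)\|^2+\tfrac12\langle W^m\circ S,S\rangle.$$

Find $S^{m+1},Z^m\succeq0$ with $Z^mS^{m+1}=0$ such that $E^m:=\nabla Q_m(S^{m+1})-Z^m$ satisfies $\|E^m\|\le\frac14\|S^{m+1}-S^m\|$.

**Step 2.** Choose $L^{m+1}\in\mathcal P(L^m,S^{m+1})$. Put $x^{m+1}=(L^{m+1},S^{m+1})$ and $d_m=\|x^{m+1}-x^m\|$.

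**Step 3.** If $d_m\le2^{-k}$, output $y^m=(L^m,S^{m+1})$ and increase $k$ by one.

We write $k_m$ for the value of $k$ used in iteration $m$. The iterations with $k_m=k$ form *stage* $k$. An iteration that produces an output is called *closing*.

**Proposition 1.** *Let $\kappa=1+q\bar\lambda/\nu_k$. Step 1 can be carried out with $O(\sqrt\kappa\log(2\kappa))$ projections onto the cone by an accelerated gradient method. It can also be carried out with $O(p^4\log(2\kappa))$ projections by an ellipsoid method.*

The remaining statements use the constants

$$B=F_{\mu_0}(x^0)\le F(x^0)+\mu_0^q\sum_{u\ne v}\lambda_{uv},\qquad a=\min\Big\{\frac14,\frac{\ell-1}2\Big\},\qquad\theta=\Big(\frac{q\underline\lambda}{4\sqrt B}\Big)^{\frac1{1-q}},$$

$$C_0=\max\Big\{1+5\bar\lambda\theta^{q-2},\ 1+\frac{4\nu_0\sqrt{pB}}{q\underline\lambda},\ \frac2\theta,\ \nu_0\theta^{q-2}\Big\}.$$

**Theorem 4.** *For every input and starting point, Algorithm 1 satisfies $\sum_md_m<\infty$, and $x^m$ converges to a KKT point $x^*=(L^*,S^*)$ with $F(x^*)\le B$. For all large $m$,*

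$$\operatorname{rank}L^m=\operatorname{rank}L^*,\qquad\{(u,v)\in D^c:|S^m_{uv}|>\mu_{k_m}\}=\{(u,v)\in D^c:S^*_{uv}\ne0\}.$$

**Theorem 5.** *Let $0<\varepsilon\le1$.*

*(i) Algorithm 1 outputs an $\varepsilon$-KKT point with objective value at most $B$ within*

$$\frac{4C_0^2B}{a\,\varepsilon^2}+\log_2\frac{C_0}\varepsilon+2$$

*iterations. Along each fixed run, the number of iterations needed is $o(\varepsilon^{-1})$ as $\varepsilon\to0$.*

*(ii) The total number of eigendecompositions is $O(\varepsilon^{-5/2}\log^2(2/\varepsilon))$ with the accelerated solver, and $O(\varepsilon^{-2}\log(2/\varepsilon))$ with the ellipsoid solver. For fixed $q$, $\ell$ and $\nu_0$, the constants are polynomial in $p$, $B$, $\bar\lambda$ and $1/\underline\lambda$.*

Several ingredients are borrowed. Decay of order $2-q$ for small entries under reweighted least squares appears in [18]. Treating the smoothing parameter as a variable in the Kurdyka–Łojasiewicz argument follows [11,12]. The exponent $5/2$ is known from accelerated penalty methods for weakly convex problems [19]. The new step is estimate (10) below, which separates small and large entries even when the cone constraint is active.

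## 5. Discussion and Conclusions

The lower bound theory of Problem (1) extends to the boundary of the cone, but with different exponents from those in the interior. The same mechanism gives a convergent smoothing method whose complexity exponent does not depend on $q$.

Theorems 4 and 5 concern Algorithm 1, and we make no claim about whole-sequence convergence of the original method of [1]. They assert stationarity and the descent guarantee $F\le B$, not global optimality. We do not prove that the order $\varepsilon^{-2}$ is optimal. The ellipsoid solver is of theoretical interest only.

## 6. Proof

**Proof of Lemma 1.** Test $Z$ with $e_u\pm e_v$, choosing the sign opposite to that of $V_{uv}$. This gives $0\le2\|T\|_2-2|V_{uv}|$. Also $\|Z\|\le\operatorname{tr}Z=\operatorname{tr}T\le\sqrt p\|T\|$, and $V=Z-T$. ∎

**Proof of Theorem 1.** (i) At a global minimizer, $L$ minimizes $F(\cdot,S)+\frac{\ell-1}2\|\cdot-L\|^2$ over the cone. This says that $L\in\mathcal P(L,S)$.

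Let $\Gamma$ be the off-diagonal support of $S$, and let $\mathcal V$ be the subspace of matrices supported on $\Gamma\cup D$. On $\mathcal V$, the function $F(L,\cdot)$ is smooth near $S$. Hence $-(R+G(S))$ is normal at $S$ to the intersection of $\mathcal V$ with the cone. The identity matrix lies in $\mathcal V$ and in the interior of the cone. By [20, Corollary 23.8.1], this normal cone is therefore

$$\{-Z:Z\succeq0,\ ZS=0\}+\mathcal V^\perp.$$

This gives the multiplier. Since $(Z-R)_D=0$, Lemma 1 bounds it. Finally, a KKT point is first-order stationary with $Y=-Z$.

(ii) If $S_{uv}\ne0$, then $S_{uu},S_{vv}>0$. Hence $Y=-R-G(S)$ on the principal block indexed by $\{u,v\}$. Take $x=e_u-\operatorname{sign}(S_{uv})e_v$ and $X=S+xx^T$. Then

$$0\ge\langle Y,xx^T\rangle=-x^TRx+2q\lambda_{uv}|S_{uv}|^{q-1}.$$

Now use $x^TRx\le2\|R\|_2\le2\sqrt{2F(L,S)}$. ∎

**Proof of Theorem 2.** By (3), it suffices to bound $r=\|R\|_2$.

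(i) Put $X=L+S$ and $N=\|\widetilde\Sigma\|_2$. Since $0\preceq L\preceq X$, we can write $L=X^{1/2}KX^{1/2}$ with $0\preceq K\preceq I$. The pair

$$L'=\widetilde\Sigma^{1/2}K\widetilde\Sigma^{1/2},\qquad S'=\widetilde\Sigma^{1/2}(I-K)\widetilde\Sigma^{1/2}$$

is feasible and has zero residual. Operator monotonicity of the square root gives $\|X^{1/2}-\widetilde\Sigma^{1/2}\|_2\le\sqrt r$. Thus $\|L'-L\|_2$ and $\|S'-S\|_2$ are at most $2\sqrt{Nr}+r$. Optimality, Weyl's inequality and subadditivity of $t^q$ give

$$\tfrac12r^2\le\Lambda(2\sqrt{Nr}+r)^q\le3\Lambda\,(r\max\{N,r\})^{q/2}.$$

Considering the cases $r\le N$ and $r>N$ yields $r\le r_*$.

(ii) Compare with the feasible pair $(L,\widetilde\Sigma-L)=(L,S-R)$. Subadditivity and Hölder's inequality give $\frac12\|R\|^2\le\Phi(R)\le\bar\lambda p^{2-q}\|R\|^q$. Hence $r\le(2\bar\lambda)^{1/(2-q)}p$. ∎

**Proof of Theorem 3(i).** The low-rank part will force a large residual on two variables. A path joining these variables will then force a tiny entry between them.

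*Construction.* Let $k=p-4$, so that $q\le k(1-q)<1$. Call $(i,i+1)$ and $(i+1,i)$, for $3\le i<p$, *path positions*. Set $\lambda_L=1/10$. Set $\lambda_{uv}=\lambda_0$ on path positions and $\lambda_{uv}=1$ elsewhere. A small $\lambda_0$ and a large $A$, depending only on $q$, are fixed below. We let $\zeta\to\infty$ and define $N$ and $M$ by

$$N=A\zeta^{(4-q)/q},\qquad M^{-k}=2(2/\zeta)^{1/(1-q)}.$$

Then $\zeta=o(M)$, $M=o(N)$ and $\zeta^2=o(N^q)$. Constants in $O(\cdot)$ depend only on $q$.

For $X\in\mathbb S^p$, let $T$ be the tridiagonal part of its block on $\{4,\dots,p-1\}$. Let $U\in\mathbb R^{k\times2}$ have columns $X_{34}e_1$ and $X_{p-1,p}e_k$. When $T\succ0$, define $\mathcal G(X)$ as follows. Keep the path entries and the diagonal entries with indices other than $3,p$. Put $U^TT^{-1}U$ in the block on $\{3,p\}$, and put zeros elsewhere. If $X_{11},X_{22}\ge0$, then $\mathcal G(X)\succeq0$ by the Schur complement criterion. If all path entries are negative, the cofactor formula gives

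$$\mathcal G(X)_{3p}=\frac{\prod_{i=3}^{p-1}|X_{i,i+1}|}{\det T}. \tag{5}$$

Let $\bar S=\mathcal G(X)$, where $X$ has path entries $-1$, $X_{11}=X_{22}=2N$, and $X_{ii}=M$ for $4\le i<p$. Put

$$h=e_1+e_2,\quad z=e_3-e_p,\quad\epsilon=\sqrt{2\zeta/N},\quad w=\sqrt N(h+\epsilon z),\quad\widetilde\Sigma=ww^T+\bar S-\zeta zz^T.$$

We have $\bar S\succeq Nhh^T$. Also $ww^T+Nhh^T-\zeta zz^T=bb^T$ with $b=\sqrt{2N}h+\sqrt\zeta z$. Hence $\widetilde\Sigma\succeq0$, and $\|\widetilde\Sigma\|_2$ has order $N$. Every global minimizer $(L,S)$ satisfies, for large $\zeta$,

$$F(L,S)\le F(ww^T,\bar S)\le2\zeta^2+\lambda_L\|w\|^{2q}+2p\lambda_0\le3\lambda_LN^q. \tag{6}$$

*Locating the minimizer.* Define

$$K=L-ww^T,\quad\Delta=R-\zeta zz^T=K+S-\bar S,\quad s=\max_{i\le2,\,j\ne i}|S_{ij}|,\quad\rho=s+\|\Delta\|.$$

Then $|K_{ij}|\le\rho$ for $i\le2$ and $j\ne i$. The vectors $e_1-e_2$ and $z-\epsilon h$ are orthogonal to $w$, so the quadratic form of $K$ is nonnegative on both. Let $\gamma\ge0$ be its value on $e_1-e_2$. Since $h^TKh=\gamma+4K_{12}$ and $|h^TKz|\le4\rho$, its value on $z-\epsilon h$ gives

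$$z^TKz\ge-\epsilon^2\gamma-12\epsilon\rho. \tag{7}$$

Expanding $w^TKw$ and using (7), we get, for small $\epsilon$,

$$\sigma_1(L)\ge\frac{w^TLw}{\|w\|^2}\ge\|w\|^2+\frac\gamma4-3\rho.$$

By (6), $\gamma=O(N)$, $s\le0.15N$ and $\|\Delta\|=o(N)$. In particular, $\rho\le N/3$. The mean value theorem therefore gives

$$\sigma_1(L)^q-\|w\|^{2q}\ge cN^{q-1}\gamma-3N^{q-1}\rho,$$

where $c>0$ depends only on $q$. Insert this into (6), and use $\Phi(S)\ge2s^q$ and $N^{q-1}s\le s^q$. We obtain

$$\tfrac12\|R\|^2-2\zeta^2+\lambda_L\sigma_2(L)^q+c\lambda_LN^{q-1}\gamma+\tfrac32s^q\le2p\lambda_0+N^{q-1}\|\Delta\|. \tag{8}$$

Since $\|\Delta\|\le\|R\|+2\zeta$, this first implies $s^q\le2\zeta^2$ for large $\zeta$. Next, (7), $S\succeq0$ and $z^T\bar Sz=O(1/M)$ give

$$\tfrac12\|R\|^2-2\zeta^2=\tfrac12\|\Delta\|^2+\zeta z^T\Delta z\ge\tfrac12\|\Delta\|^2-\zeta\epsilon^2\gamma-12\zeta\epsilon(s+\|\Delta\|)-o(1).$$

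Here $\zeta\epsilon^2=o(N^{q-1})$ and $\zeta\epsilon=\sqrt{2/A}\,\zeta^{2-2/q}\to0$. Moreover,

$$12\zeta\epsilon s^{1-q}\le12\sqrt{2/A}\;2^{(1-q)/q}\le\tfrac12$$

once $A$ is large. Thus (8) yields

$$\tfrac14\|\Delta\|^2+\lambda_L\sigma_2(L)^q+s^q\le2p\lambda_0+o(1).$$

Given a small $\omega>0$, we may therefore fix $\lambda_0$ so that $\|\Delta\|$, $\sigma_2(L)$ and $s$ are at most $\omega$ for large $\zeta$.

Write $L=xx^T+L_2$ with $\|L_2\|_2\le\omega$. For $i,j\ge3$,

$$x_ix_j=\frac{(x_1x_i)(x_2x_j)}{x_1x_2}=\frac{(\sqrt Nw_i+O(\omega))(\sqrt Nw_j+O(\omega))}{N+O(\omega)}=w_iw_j+o(1).$$

Hence $|K_{ij}|\le2\omega$ and $|S_{ij}-\bar S_{ij}|\le3\omega$ for $i,j\ge3$.

*Forcing a small entry.* Let $S'=\mathcal G(S)$ and $\delta=S'_{3p}$, and let $T,U$ now refer to $S$. For small $\omega$, (5) gives $\frac12M^{-k}\le\delta\le2M^{-k}$. In particular, $\delta^{1-q}\ge2/\zeta$.

Let $t\le4\omega$ be the largest absolute value of an off-diagonal, non-path entry of $S$. Write $S-S'=Y+E$, where $Y$ is supported on the block $\{3,p\}$ and $E$ vanishes there. The entries of $E$ are at most $t$ in absolute value.

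For $y\in\mathbb R^2$, let $\xi$ equal $y$ on $\{3,p\}$, $-T^{-1}Uy$ on $\{4,\dots,p-1\}$, and zero on $\{1,2\}$. Then $S'\xi=0$ and $\|T^{-1}U\|_2=O(1/M)$. Thus $\xi^TS\xi\ge0$ gives $Y\succeq-O(t/M)I$.

Put $\tau=z^TYz$. Since $\operatorname{tr}Y=\tau+2Y_{3p}$ and $|Y_{3p}|\le t+\delta$, we have $\|S-S'\|=O(\tau_++t+\delta)$. We also have $\|S-S'\|=O(\omega)$. Optimality now gives

$$0\le F(L,S')-F(L,S)\le-\zeta\tau_++O(\zeta t/M)+O(\omega)(\tau_++t+\delta)+2\delta^q-2t^q.$$

Fix $\omega$ small enough. Since $\zeta=o(M)$ and $t,\delta\le1$, for large $\zeta$ we obtain

$$\tfrac12\zeta\tau_++t^q\le3\delta^q.$$

If $t=0$, then $Y\succeq0$ and $Y_{3p}=-\delta$, so $\tau\ge4\delta$. This forces $\delta^{1-q}\le3/(2\zeta)$, a contradiction. Therefore

$$0<t\le3^{1/q}\delta=O(\zeta^{-1/(1-q)})=O\big(N^{-q/((4-q)(1-q))}\big).\qquad∎$$

**Proof of Theorem 3(ii).** For $|b|\ge1$ and all real $s$,

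$$|s|^q\ge|b|^q+q\operatorname{sign}(b)|b|^{q-1}(s-b)-(s-b)^2. \tag{9}$$

By scaling, it suffices to check $b=1$. For $s\le0$ the right side is negative. For $s>0$, multiply $s^{q-1}\ge1+(q-1)(s-1)$ by $s$.

*Construction.* Let $p=2n+3$, $c=q/64$, $\zeta=cn$ and $\delta=\zeta^{-1/(1-q)}$. In $\mathbb R^{n+1}$ put $w=(-\sqrt n,\mathbf 1)$ and $z=(1,\mathbf 1/\sqrt n)$. Let $P$ be the orthogonal projection onto $\{w,z\}^\perp$, and set

$$S_0=2ww^T+P,\qquad\Sigma_0=S_0+G(S_0)-\zeta zz^T.$$

Then $S_0z=0$, and all off-diagonal entries of $S_0$ have absolute value at least one.

On the range of $P$, the matrix $\Sigma_0$ acts as a scalar that is at least $3/4$. In the basis $(1,0)$, $(0,\mathbf 1/\sqrt n)$ of the complementary plane, $\Sigma_0/n$ tends to

$$\begin{pmatrix}2-c&-2-c\\-2-c&2-c+c'\end{pmatrix},\qquad c'=q2^{q-1}/4\ge8c.$$

Its determinant is $(2-c)c'-8c>0$. Hence $\Sigma_0\succeq\frac34I$ for large $n$.

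Take two copies $I,J$ of the index set, with first indices $u,v$, and one more index $o$. Let $z_I,z_J$ be the corresponding copies of $z$. Define

$$y=\delta^{-1/2}e_o+\delta^{1/2}(e_u+e_v),\qquad\bar S=(S_0\oplus S_0\oplus0)+yy^T,$$

$$\alpha=z_I-\delta e_o,\qquad\beta=z_J-\delta e_o.$$

Then $\bar S\alpha=\bar S\beta=0$. Apart from $\bar S_{uv}=\bar S_{vu}=\delta$, all nonzero off-diagonal entries have absolute value at least one. Let $\bar G$ be $G(\bar S)$ with these two entries set to zero, and put

$$\widetilde\Sigma=\bar S+\bar G-\zeta(\alpha\alpha^T+\beta\beta^T).$$

Its block on $I\cup J$ dominates $\frac34I$. Since $\zeta\delta\to0$, the off-diagonal part of column $o$ has bounded norm, while $\widetilde\Sigma_{oo}\to\infty$. Thus $\widetilde\Sigma\succ0$ for large $n$. Direct inspection gives $F(0,\bar S)=O(n^2)$. Choose $\lambda_L$ so large that $\lambda_L\sigma_0^q>F(0,\bar S)$. By (2) and Theorem 1, every global minimizer has $L=0$.

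*Forcing a small entry.* Let $(0,S)$ be a global minimizer and $H=S-\bar S$. Expanding the square and applying (9), we get

$$0\ge F(0,S)-F(0,\bar S)\ge\tfrac14\|H\|^2+\zeta(\alpha^TS\alpha+\beta^TS\beta)+\tfrac12\sum_{i\in I,\,j\in J}|S_{ij}|^q-\tfrac12\delta^q.$$

Hence $|S_{ij}|\le\delta$ on $I\times J$ and $\|H\|=o(1)$. Since $\delta^q=\zeta\delta$, we also have $\alpha^TS\alpha+\beta^TS\beta\le\delta/2$.

Suppose that $S$ vanishes on $I\times J$. Then $\alpha^TS\beta=\alpha^TH\beta=-\delta+O(\delta\|H\|)$. This contradicts $2|\alpha^TS\beta|\le\alpha^TS\alpha+\beta^TS\beta$. So $s_{\min}(S)\le\delta=O(p^{-1/(1-q)})$. ∎

**Proof of Proposition 1.** The Hessian of $Q=Q_m$ lies between $I$ and $\kappa I$. Let $\Pi$ be the projection onto the cone. The map $\mathcal T(X)=\Pi(X-\nabla Q(X)/\kappa)$ is a contraction with factor $1-1/\kappa$. Its fixed point is the constrained minimizer $S^\sharp$. Put $d=\|S^m-S^\sharp\|$.

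It suffices to find $X$ with $\|X-S^\sharp\|\le d/(9\kappa)$. Indeed, take $S^{m+1}=\mathcal T(X)$ and $Z^m=\nabla Q(X)+\kappa(S^{m+1}-X)$. These matrices are positive semi-definite with zero product, and

$$\|E^m\|\le\kappa\|S^{m+1}-X\|\le\tfrac29d\le\tfrac14\|S^{m+1}-S^m\|.$$

After $j$ steps from $X_0$, FISTA has objective error at most $2\kappa\|X_0-S^\sharp\|^2/(j+1)^2$ [21, Theorem 4.4]. By strong convexity, $\lceil4\sqrt\kappa\rceil$ steps halve the distance to $S^\sharp$. Thus $\lceil\log_2(9\kappa)\rceil$ restarts suffice.

For the second solver we follow [22]. Let $r=\|S^m-\mathcal T(S^m)\|$, so that $r/2\le d\le\kappa r$. We may assume $r>0$. Put $\tau=r/(18\kappa^2)$, and start the ellipsoid method from the ball of radius $2\kappa r$ about $S^m$.

If the current center $X$ satisfies $\|X-\mathcal TX\|\le\tau$, then $\|X-S^\sharp\|\le d/(9\kappa)$ and we stop. Otherwise, nonexpansiveness gives

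$$\langle X-\mathcal TX,X-S^\sharp\rangle\ge\tfrac12\|X-\mathcal TX\|^2.$$

The cut $\{Y:\langle X-\mathcal TX,Y-X\rangle\le0\}$ therefore keeps the ball of radius $\tau/2$ about $S^\sharp$. In dimension $n=p(p+1)/2$, each cut multiplies the volume by at most $e^{-1/(2n+2)}$. So there are $O(n^2\log(2\kappa))$ cuts. ∎

The last two proofs rest on the following estimates.

**Lemma 3.** *Let $k=k_m$.*

*(i) $F_{\mu_k}(x^{m+1})\le F_{\mu_k}(x^m)-ad_m^2$. Consequently, $F(x^m),F(y^m)\le B$ and $\sum_md_m^2\le B/a$. The iterates are bounded, and $k_m\to\infty$.*

*(ii) $\|Z^m\|\le2\sqrt{pB}$ and $\|W^m\circ S^{m+1}\|\le4\sqrt{pB}$. For $u\ne v$,*

$$|S^{m+1}_{uv}|\le\tfrac12\theta^{q-1}\max\{|S^m_{uv}|,\mu_k\}^{2-q}. \tag{10}$$

*(iii) If $u\neq v$, $|S^m_{uv}|\ge\theta\ge\mu_k$ and $|S^{m+1}_{uv}|\ge\theta/2$, then*

$$|G(S^{m+1})_{uv}-W^m_{uv}S^{m+1}_{uv}|\le5\bar\lambda\theta^{q-2}|S^{m+1}_{uv}-S^m_{uv}|.$$

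**Proof.** (i) By (4), strong convexity, and $\langle Z^m,S^m-S^{m+1}\rangle\ge0$,

$$F_{\mu_k}(x^m)-F_{\mu_k}(y^m)\ge Q_m(S^m)-Q_m(S^{m+1})\ge\tfrac14\|S^{m+1}-S^m\|^2.$$

Step 2 gives a further decrease of at least $\frac{\ell-1}2\|L^{m+1}-L^m\|^2$. Reducing $\mu$ does not increase $F_\mu$, so these inequalities can be summed. A bound on $L^m+S^m$ bounds both positive semi-definite summands. Every stage ends because $d_m\to0$.

(ii) We have $Z^m=T+W^m\circ S^{m+1}$ with $T=R(y^m)-E^m$. The proof of (i) gives $\|T\|\le\sqrt{2B}+\frac12\sqrt B\le2\sqrt B$. Apply Lemma 1 and the definitions of $W^m$ and $\theta$.

(iii) With $s=|S^m_{uv}|$ and $t=|S^{m+1}_{uv}|$, the left side equals

$$q\lambda_{uv}\,|(t^{q-1}-s^{q-1})+s^{q-2}(s-t)|.$$

The mean value theorem on $[\theta/2,\infty)$ gives the bound. ∎

**Proof of Theorem 4.** Write $\bar\mu_m=\mu_{k_m}$ and $\bar\nu_m=\nu_{k_m}$. Both sequences tend to zero, and each decreases by a factor of at most $8$ in one iteration.

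*Identification.* Once $\bar\mu_m\le\theta$, (10) shows that $|S^m_{uv}|\le\theta$ implies $|S^{m+1}_{uv}|\le\frac12\max\{|S^m_{uv}|,\bar\mu_m\}$. Hence $D^c$ splits into two sets. On the first, $\Gamma$, we have $|S^m_{uv}|>\theta$ for all large $m$. On the second, $\mathcal I$, we have $S^m_{uv}\to0$.

On $\mathcal I$, (10) eventually gives $|S^{m+1}_{uv}|\le\frac1{16}\max\{|S^m_{uv}|,\bar\mu_m\}$. Therefore

$$\frac{|S^{m+1}_{uv}|}{\bar\mu_{m+1}}\le\frac12\max\Big\{\frac{|S^m_{uv}|}{\bar\mu_m},1\Big\}.$$

Thus $|S^m_{uv}|\le\bar\mu_m$ on $\mathcal I$ for all large $m$. We consider only such $m$ from now on. Put $P(S)=\frac q2\sum_{\mathcal I}\lambda_{uv}S_{uv}^2$. Another application of (10) gives $P(S^{m+1})\le C_1\bar\nu_m^2$ for a constant $C_1$.

*A potential function.* Let $F_\Gamma$ be $F$ with the penalty on $\mathcal I$ omitted, extended by $+\infty$ outside the feasible set. For $t>0$ define

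$$\nu(t)=\nu_0t^22^{1-1/t},\qquad H(x,t)=F_\Gamma(x)+\frac{P(S)}{\nu(t)}+8C_1\nu(t).$$

Set $H(x,0)=F_\Gamma(x)$ if $P(S)=0$, and $H=+\infty$ at all remaining points. Then $H$ is nonnegative, lower semicontinuous and definable in $\mathbb R_{\exp}$. With $t_m=1/(k_m+1)$, we have $\nu(t_m)=\bar\nu_m$ and $0<\nu'(t_m)\le3\nu_02^{-k_m}$.

Put $H_m=H(x^{m+1},t_m)$. The difference $H(\cdot,t_m)-F_{\bar\mu_m}$ takes the same value at $x^m$ and $x^{m+1}$. Also,

$$H(x^m,t_m)-H_{m-1}=(\bar\nu_{m-1}-\bar\nu_m)\Big(\frac{P(S^m)}{\bar\nu_{m-1}\bar\nu_m}-8C_1\Big)\le0.$$

By Lemma 3(i), it follows that

$$H_m\le H_{m-1}-ad_m^2. \tag{11}$$

Steps 1 and 2 provide a subgradient of $H$ at $(x^{m+1},t_m)$. Its $L$-, $S$- and $t$-components are

$$(1-\ell)(L^{m+1}-L^m),$$

$$L^{m+1}-L^m+E^m+\big(G(S^{m+1})-W^m\circ S^{m+1}\big)_\Gamma,$$

$$\nu'(t_m)\big(8C_1-P(S^{m+1})/\bar\nu_m^2\big).$$

By Lemma 3(iii), its norm is $O(d_m+2^{-k_m})$. Let $\eta_m=2^{-k_m}$ for closing iterations and $\eta_m=0$ otherwise, so that $\sum_m\eta_m\le2$. A non-closing iteration has $2^{-k_m}<d_m$. Hence, for some $b>0$,

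$$\operatorname{dist}(0,\partial H(x^{m+1},t_m))\le b(d_m+\eta_m). \tag{12}$$

*Finite length.* Let $H_m\downarrow h$. If some $H_m=h$, then (11) shows that the iterates are eventually constant. Otherwise, take $\varphi$ from Lemma 2 and put $\varphi_m=\varphi(H_m-h)$. Concavity, (11) and (12) give, for large $m$,

$$ad_{m+1}^2\le b(d_m+\eta_m)(\varphi_m-\varphi_{m+1}).$$

Consequently,

$$2d_{m+1}\le d_m+\eta_m+\frac ba(\varphi_m-\varphi_{m+1}).$$

Summation yields $\sum_md_m<\infty$, so $x^m$ converges to some $x^*$ with $F(x^*)\le B$.

*The limit.* We have $S^*_{\mathcal I}=0$ and $|S^*_{uv}|\ge\theta$ on $\Gamma$, which proves the support statement. By Lemma 3(ii), $Z^m$ has an accumulation point $Z\succeq0$. Passing to the limit in Step 1 gives $ZS^*=0$ and $(R(x^*)+G(S^*)-Z)_{\Gamma\cup D}=0$. The objective defining $\mathcal P$ is continuous, so Step 2 gives $L^*\in\mathcal P(L^*,S^*)$. Finally, no eigenvalue of $L^m$, $m\ge1$, lies in $(0,\sigma_0)$. Hence the rank is eventually that of $L^*$. ∎

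**Proof of Theorem 5.** Let $K=\lceil\log_2(C_0/\varepsilon)\rceil$, and let iteration $m$ close stage $K$. Then $d_m\le2^{-K}\le\theta/2$ and $\mu_K\le\theta$. We verify Definition 1 for $y^m$, with $Z=Z^m$ and

$$\Gamma=\{(u,v)\in D^c:|S^m_{uv}|>\theta\}.$$

Step 2 gives $\operatorname{dist}(L^m,\mathcal P(y^m))\le d_m\le\varepsilon$. On $\Gamma$ we have $|S^{m+1}_{uv}|\ge\theta/2$. By Lemma 3(iii), the second residual is at most $(1+5\bar\lambda\theta^{q-2})d_m\le\varepsilon$.

Now consider an off-diagonal position outside $\Gamma$. If $|S^m_{uv}|>\mu_K$, then (10) gives $|S^{m+1}_{uv}|\le\frac12|S^m_{uv}|$, and so $|S^{m+1}_{uv}|\le|S^{m+1}_{uv}-S^m_{uv}|$. Otherwise, $W^m_{uv}=q\lambda_{uv}/\nu_K$. Lemma 3(ii) therefore yields

$$\|S^{m+1}_{D^c\setminus\Gamma}\|\le d_m+\frac{4\nu_K\sqrt{pB}}{q\underline\lambda}\le C_02^{-K}\le\varepsilon.$$

Thus $y^m$ is an $\varepsilon$-KKT point, and $F(y^m)\le B$.

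Stages $0,\dots,K$ contain $K+1$ closing iterations. Each of their other iterations has $d_m>2^{-K}\ge\varepsilon/(2C_0)$. Since $\sum_md_m^2\le B/a$, the bound in (i) follows.

Let $l_k$ be the sum of $d_m$ over stage $k$. That stage has at most $1+2^kl_k$ iterations, and $l_k\to0$ by Theorem 4. The total through stage $K$ is therefore $o(2^K)=o(\varepsilon^{-1})$.

Finally, $\kappa\le1+q\bar\lambda2^K(K+1)^2/\nu_0=O(\varepsilon^{-1}\log^2(2/\varepsilon))$ throughout these stages. Each projection and each execution of Step 2 uses one eigendecomposition. Proposition 1 now gives (ii). ∎
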